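\documentclass{article}

\usepackage{amsmath, amssymb, amsfonts, latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\Sph{\mathbb{S}}
\def\epsilon{\varepsilon}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\fc}{{\mathcal F}}
\newcommand{\re}{\operatorname{Re}}

\title{Optimal Stability of Polynomial Frames for Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial frame samples the polynomials of degree less than $n$, with arbitrary nodes, weights and inner product. The phase retrievable frames of Bodmann and Hammen are examples. We determine, up to factors polynomial in $n$, how stable phase retrieval by such a frame can be. In $\C^n$, whatever the number of vectors, some relative perturbation of size at most $3\sqrt n\,2^{-n/2}$ fails to be phase retrievable. The condition numbers of the magnitude and intensity maps are at least $2^{n/2}$ and $2^n$, up to polynomial factors. Frames of polynomially many spin coherent states attain all three rates. In $\R^n$ the best perturbation radius of a polynomial frame decays like $(1+\sqrt2)^{-n}$ if the number of vectors is unrestricted, and like $e^{-4Gn/\pi}$ for $2n-1$ vectors, where $G$ is Catalan's constant. Harmonic frames attain both rates. In particular the Balan--Wang conjecture holds for polynomial frames, and we find the best base in this class.
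\end{abstract}

\section{INTRODUCTION}

In {\em phase retrieval} a signal has to be recovered from the magnitudes of linear measurements. In diffraction imaging, time-frequency analysis and spin tomography these measurements are often values of a polynomial whose coefficients form the signal. This paper asks how stable such a measurement scheme can be when it is designed as well as possible.

Let $H=\F^n$, where $\F$ is $\C$ or $\R$ and $n\ge2$. By a {\em frame} we mean a spanning family $\fc=\{f_1,\ldots,f_m\}$ of nonzero vectors. Its magnitude map and intensity map are
\[ (\alpha(x))_k=|\ip{x}{f_k}|~,\qquad (\alpha^2(x))_k=|\ip{x}{f_k}|^2~,\qquad 1\le k\le m. \]
A family is {\em phase retrievable} if $\alpha(x)$ determines every $x$ up to a unimodular scalar. Balan \cite{Bal13} proved that this property is open. Thus a phase retrievable frame has a positive {\em perturbation radius}
\[ \rho(\fc)=\inf\{\epsilon\ge 0:\ \mbox{some family with $\norm{f_k'-f_k}\le\epsilon\norm{f_k}$ for all $k$ is not phase retrievable}\}. \]
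Sensitivity to noise is measured by two {\em condition numbers}. Put $D_1(x,y)=\min_{|c|=1}\norm{x-cy}$ and $D_2(x,y)=\norm{xx^*-yy^*}_1$ (nuclear norm). For $j=1,2$ let $\kappa_j(\fc)\in[1,\infty]$ be the ratio of the optimal upper and lower Lipschitz constants of $\alpha^j$, from $D_j$ to the Euclidean distance on $\R^m$. Here $\alpha^1=\alpha$.

We call $\fc$ a {\em polynomial frame} if
\begin{equation}\label{eq:poly}
 f_k=c_k\,A\,[\,1~~z_k~~z_k^2~~\cdots~~z_k^{n-1}\,]^T~,\qquad 1\le k\le m,
\end{equation}
for some nodes $z_k\in\F\cup\{\infty\}$, weights $c_k\in\F\setminus\{0\}$ and $A\in GL_n(\F)$. The node $\infty$ stands for the last basis vector. This class contains one-dimensional Fourier measurements with any oversampling, samples of the Gabor transform on the span of the first $n$ Hermite functions, and spin coherent states. It is closed under rescaling the vectors and under passing to the canonical dual or the associated Parseval frame.

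It also contains the frames of $4n-4$ vectors constructed by Bodmann and Hammen \cite{BH15}, whose nodes lie on two circles. These were the main application in \cite{Bal13}, where their radius was shown to be positive but its size was not determined. One may hope to make the radius large by moving the nodes, adding more of them, or optimizing $A$ and the weights. Our main results give the limit of all such attempts. Throughout, $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{th1}
Every polynomial frame for $\C^n$, of any cardinality, satisfies
\[ \rho(\fc)\le 3\sqrt n\;2^{-n/2}~,\qquad \kappa_1(\fc)\ge \frac{2^{n/2}}{3n}~,\qquad \kappa_2(\fc)\ge c\,\frac{2^n}{n^2}. \]
\end{theorem}

\begin{theorem}\label{th2}
For every $n\ge 2$ there is a polynomial frame for $\C^n$, consisting of at most $n^C$ spin coherent states, with
\[ \rho(\fc)\ge n^{-C}2^{-n/2}~,\qquad \kappa_1(\fc)\le n^C2^{n/2}~,\qquad \kappa_2(\fc)\le n^C2^n. \]
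Moreover, for each $\epsilon>0$ there is a constant $C_\epsilon$ so that, for every $n\ge2$, some frame of at most $C_\epsilon n$ coherent states has $\kappa_2\le C_\epsilon(2+\epsilon)^n$.
\end{theorem}

In the real case the least cardinality of a phase retrievable frame is $2n-1$ \cite{BCE06}. For $m=2n-1$ let $\omega(\fc)$ be the least singular value among all $n\times n$ matrices formed from $n$ frame vectors. Balan and Wang \cite{BW15} conjectured that $\omega(\fc)\le C\beta^n\max_k\norm{f_k}$ for an absolute $\beta<1$; see also \cite[Conjecture 20]{BDL26}. Let $G=0.9159\ldots$ be Catalan's constant, so that $e^{-4G/\pi}=0.3115\ldots$. The {\em harmonic frame}, defined in section \ref{sec5}, is the unit norm tight polynomial frame with equally spaced nodes on the real projective line.

\begin{theorem}\label{th3}
Let $\fc$ be a polynomial frame of $m$ vectors for $\R^n$.
\begin{enumerate}
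\item[(i)] For any $m$ we have $\rho(\fc)\le10\sqrt n\,(1+\sqrt2)^{-n}$. If $m\ge8n$, the harmonic frame has $\rho\ge n^{-1/2}(1+\sqrt2)^{-n}e^{-Cn^2/m}$.
\item[(ii)] If $m=2n-1$, then $\rho(\fc)$ and $\omega(\fc)/\max_k\norm{f_k}$ are both at most $Cn^2e^{-4Gn/\pi}$. For the harmonic frame both are at least $n^{-3/2}e^{-4Gn/\pi}$.
\end{enumerate}
\end{theorem}

The earlier results closest to ours are the following.
\begin{enumerate}
\item A generic frame of $4n-4$ vectors in $\C^n$ is phase retrievable \cite{CEHV15}. Lower bounds for the perturbation radius in terms of stability constants are given in \cite{Bal13,AFG22}. For unrestricted frames, $\kappa_1$ is bounded below by a constant, and Gaussian frames of large redundancy come close to it \cite{XXX24}.
\item Instability of localized frames was observed in \cite{BCMN14}. Exponential or faster deterioration with the dimension was proved for certain spaces of band-limited functions \cite{CCD16} and for the Gabor transform \cite{AG21}. In those examples the signal norm and the measurements are fixed in advance.
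\item For Gaussian frames of $2n-1$ vectors, $\omega=4^{-n+o(n)}$ in probability \cite{Shm26}.
\item The numbers $1+\sqrt2$ and $e^{2G/\pi}$ govern the conditioning of real Vandermonde and Krylov matrices in the monomial basis \cite{Bec00}. Exponential rates for Fourier submatrices, and for Vandermonde-like matrices with prescribed nodes and basis, are studied in \cite{Bar22,SU26}. Since $A$ is free in (\ref{eq:poly}), our frames may be Parseval, and the conditioning of the full matrix gives no information.
\item Sharp inequalities for products of polynomials are known for the Bombieri norm \cite{BBEM90} and the uniform norm on the circle \cite{Boy92}. For uniform norms and arbitrarily many factors, the disc is the best compact set \cite{PR09}.
\end{enumerate}
The rates of the particular frames in Theorem \ref{th3} follow from the inequalities in \cite{TY20,Boy92}, and the rate $2^n$ for coherent states is that of Bombieri's inequality. What is new, as far as we know, is that no other polynomial frame has a better rate, together with the bounds for $\rho$ and $\kappa_1$ in Theorem \ref{th2}.

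Theorem \ref{th1} is proved in section \ref{sec3} and Theorem \ref{th2} in section \ref{sec4}. Sections \ref{sec5} and \ref{sec6} treat the two parts of Theorem \ref{th3}.

\section{Notations}

Put $d=n-1$. Given (\ref{eq:poly}), identify $x\in H$ with the binary form
\[ x(\zeta)=\sum_{j=0}^d(A^*x)_j\,u^{d-j}v^j~,\qquad\zeta=(u,v)\in\F^2. \]
Then $H$ is the space of binary forms of degree $d$ with some inner product, and every inner product arises from some $A$. Define $f_\zeta\in H$ and $K(\zeta)$ by
\[ \ip{x}{f_\zeta}=x(\zeta)~,\qquad K(\zeta)=\norm{f_\zeta}. \]
Up to unimodular factors, which affect none of our quantities, a polynomial frame is a spanning family $\{f_{\zeta_1},\ldots,f_{\zeta_m}\}$ with nodes $\zeta_k\in\F^2\setminus\{0\}$. The function $K$ is continuous and positive away from $0$. It satisfies $K(\lambda\zeta)=|\lambda|^dK(\zeta)$ and
\begin{equation}\label{eq:eval}
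 |x(\zeta)|\le\norm{x}K(\zeta).
\end{equation}

We write $\oint$ for the average over $\theta\in[0,2\pi]$, and $T_N$ for the Chebyshev polynomial of degree $N$. We shall use the sharp Remez inequality \cite{TY20}. If a complex polynomial $P$ of degree at most $N$ satisfies $|P|\le1$ on a subset of the unit circle of length at least $2\pi-s$, where $0<s<2\pi$, then
\begin{equation}\label{eq:remez}
 \max_{|w|=1}|P(w)|\le T_N\left(\sec\tfrac s4\right)\le\left(\sec\tfrac s4+\tan\tfrac s4\right)^N .
\end{equation}

The next lemma is a quantitative form of the necessity of the complement property \cite{BCE06,BCMN14}. It holds for any frame.

\begin{lemma}\label{lem:pair}
Let $p,q\in H$ be unit vectors.
\begin{enumerate}
\item[(i)] If $\min(|\ip{p}{f_k}|,|\ip{q}{f_k}|)\le\epsilon\norm{f_k}$ for all $k$, then $\rho\le\epsilon$ and $\kappa_1\ge1/(\epsilon\sqrt n)$.
\item[(ii)] If $|\ip{p}{f_k}\ip{q}{f_k}|\le\delta\norm{f_k}^2$ for all $k$, then $\kappa_2\ge1/(\delta n)$.
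\end{enumerate}
\end{lemma}

{\bf Proof of Lemma \ref{lem:pair}}

Multiply $q$ by a unimodular scalar to make $\ip pq$ real. Then $x=p+q$ and $y=p-q$ are orthogonal and $\norm x^2+\norm y^2=4$. Hence $D_1(x,y)=2$ and $D_2(x,y)=4$.

In case (i), project each $f_k$ onto the nearer of $p^\perp$ and $q^\perp$. The new family does not distinguish $x$ from $y$, so $\rho\le\epsilon$. Also $|\alpha(x)_k-\alpha(y)_k|\le2\epsilon\norm{f_k}$. In case (ii), $|\alpha^2(x)_k-\alpha^2(y)_k|\le4\delta\norm{f_k}^2$. The lower Lipschitz constants are therefore at most $\epsilon(\sum\norm{f_k}^2)^{1/2}$ and $\delta(\sum\norm{f_k}^4)^{1/2}$, respectively.

Comparing a random unit vector with $0$ shows that the upper constants are at least $n^{-1/2}(\sum\norm{f_k}^2)^{1/2}$ and $n^{-1}(\sum\norm{f_k}^4)^{1/2}$. $\Box$

\section{Instability of Polynomial Frames}\label{sec3}

We have to find two forms as in Lemma \ref{lem:pair} while knowing nothing about the inner product. We begin with two lemmas, valid over both fields. The first applies Auerbach's maximal determinant argument to $K^{1/d}$.

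\begin{lemma}\label{lem:coord}
There are linear coordinates on $\F^2$ in which $K(1,0)=K(0,1)=1$ and
\begin{equation}\label{eq:det}
 K(\zeta)K(\zeta')\ge|\det(\zeta,\zeta')|^d\qquad\mbox{for all }\zeta,\zeta'\in\F^2 .
\end{equation}
\end{lemma}

{\bf Proof of Lemma \ref{lem:coord}}

The ratio $|\det(\zeta,\zeta')|^d/(K(\zeta)K(\zeta'))$ is a continuous function on the product of two projective lines. Take a maximizing pair, scale both vectors so that $K=1$, and use them as a basis. $\Box$
\medskip

In these coordinates (\ref{eq:eval}) gives $\norm x\ge\max(|x(1,0)|,|x(0,1)|)$ for every form $x$.

\begin{lemma}\label{lem:avg}
Let $\mu$ be a probability measure with compact support in $\F^2\setminus\{0\}$. The unit vectors $g\in H$ that satisfy
\[ \int\log|g|\,d\mu\ge\int\log K\,d\mu-\log(2\sqrt n) \]
form a subset of positive measure of the unit sphere.
\end{lemma}

{\bf Proof of Lemma \ref{lem:avg}}

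Let $\xi$ be a standard Gaussian vector in $H$, with $\E\norm\xi^2=n$, and put $g=\xi/\norm\xi$. For $\zeta\ne0$ the variable $\xi(\zeta)/K(\zeta)$ is standard Gaussian. The mean of the logarithm of its modulus is $-0.288\ldots$ over $\C$ and $-0.635\ldots$ over $\R$. Both numbers exceed $-\log2$. Since $\E\log\norm\xi\le\frac12\log n$, the inequality holds strictly in expectation. $\Box$

\begin{proposition}\label{prop:main}
Let $H$ be the space of complex binary forms of degree $d=n-1$, with any inner product.
\begin{enumerate}
\item[(i)] There are unit vectors $p,q$ with $\min(|p|,|q|)\le3\sqrt n\,2^{-n/2}K$ on $\C^2$.
\item[(ii)] There are unit vectors $p,q$ with $|pq|\le Cn\,2^{-n}K^2$ on $\C^2$.
\end{enumerate}
\end{proposition}

{\bf Proof of Proposition \ref{prop:main}}

Use the coordinates of Lemma \ref{lem:coord}. For $s\in\R$ put $\zeta_{s,\theta}=(e^{-s},e^{s+i\theta})$. The key observation is that $|\det(\zeta_{s,\theta},\zeta_{s,\theta+\pi})|=2$. Averaging the logarithm of (\ref{eq:det}) gives
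\begin{equation}\label{eq:phi}
 \phi(s):=\oint\log K(\zeta_{s,\theta})\ge\frac d2\log2\qquad\mbox{for every }s.
\end{equation}
If $g=\prod_{j=1}^d(a_ju+b_jv)$ is a nonzero form, Jensen's formula gives
\begin{equation}\label{eq:jensen}
 \phi_g(s):=\oint\log|g(\zeta_{s,\theta})|=\sum_{j=1}^d\log\max(|a_j|e^{-s},|b_j|e^s).
\end{equation}
In particular $\phi_g$ is convex.

(i) By Lemma \ref{lem:avg} and (\ref{eq:phi}) at $s=0$, there is a unit vector $g$ with
\[ M:=\prod_j\max(|a_j|,|b_j|)\ge\frac{2^{d/2}}{2\sqrt n}. \]
We reflect its roots, using the identity
\[ |au+bv|^2-|\bar bu+\bar av|^2=(|b|^2-|a|^2)(|v|^2-|u|^2). \]
Form $p$ from $g$ by replacing each factor having $|a_j|<|b_j|$ with $\bar b_ju+\bar a_jv$. Then $|p|\le|g|\le K$ wherever $|v|\ge|u|$, and $\norm p\ge|p(1,0)|=M$. Form $q$ by making the same replacement in the factors having $|a_j|>|b_j|$. Then $|q|\le K$ wherever $|v|\le|u|$, and $\norm q\ge|q(0,1)|=M$. Normalizing $p$ and $q$ proves (i), since $2\sqrt2<3$.

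(ii) We first find $g$ for which $\phi_g$ is large at every $s$. The function $\phi$ is continuous and tends to $+\infty$ as $|s|\to\infty$. Let it attain its minimum $\phi_*$ at $s_*$. Choose $s_-<s_*<s_+$ with $\phi(s_\pm)=\phi_*+10$, and put $s_0=(s_-+s_+)/2$.

Let $g$ be a standard Gaussian vector in $H$. A standard complex Gaussian variable $\xi_1$ has $\E\big|\log|\xi_1|\big|<1$. Hence $\E|\phi_g(s)-\phi(s)|\le1$ for each $s$. By Markov's inequality, with probability at least $1-\frac45-\frac1{10}$,
\[ \norm g^2\le10n~,\qquad|\phi_g(s)-\phi(s)|\le5\quad\mbox{for }s\in\{s_-,s_*,s_0,s_+\}. \]
Fix such a $g$ with all $a_j,b_j$ nonzero. Since $\phi_g(s_\pm)\ge\phi_*+5\ge\phi_g(s_*)$, the convex function $\phi_g$ attains its minimum in $[s_-,s_+]$. On that interval $\phi_g\le\phi_*+15$, and so
\[ \phi_g(s)\ge2\phi_g(s_0)-\phi_g(2s_0-s)\ge\phi_*-25 . \]
Thus $\phi_g\ge\frac d2\log2-25$ on all of $\R$.

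Now list the $2d$ linear factors of $g^2$ in decreasing order of $|a_j/b_j|$. Let $p$ be the product of the first $d$ factors and $q$ the product of the others. Choose $s$ so that $e^{2s}$ lies weakly between the $d$-th and the $(d+1)$-st ratio. By (\ref{eq:jensen}),
\[ \norm p\norm q\ge|p(1,0)\,q(0,1)|=e^{2\phi_g(s)}\ge e^{-50}2^d . \]
On the other hand $|pq|=|g|^2\le10nK^2$. Normalizing proves (ii). $\Box$
\medskip

{\bf Proof of Theorem \ref{th1}}

Evaluate the inequalities of Proposition \ref{prop:main} at the nodes and apply Lemma \ref{lem:pair}. $\Box$

\begin{remark}
The forms $p,q$ depend on the inner product only. They obstruct stability for all nodes and weights at once. Theorem \ref{th1} also applies, with $n$ replaced by $r$, to any frame whose functionals restrict on some $r$-dimensional subspace to evaluations of binary forms of degree $r-1\ge1$. For instance, frames of point evaluations on the polynomials of total degree less than $r$, in any number of complex variables, have $\rho\le3\sqrt r\,2^{-r/2}$.
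\end{remark}

\section{Stability of Coherent Frames}\label{sec4}

Let $\Sph=\C P^1$. We represent its points by unit vectors of $\C^2$ and use the chordal distance $[\zeta,\zeta']=|\det(\zeta,\zeta')|$. Let $\sigma$ be the normalized area, so a ball $B(\zeta,t)$ has area $t^2$. Give $H$ the Bombieri inner product
\[ \ip xy=n\int_\Sph x\bar y\,d\sigma . \]
The vectors $f_\zeta$, $\norm\zeta=1$, are the {\em spin coherent states}. They have unit norm, and $|\ip{f_\zeta}{f_{\zeta'}}|=(1-[\zeta,\zeta']^2)^{d/2}$. Hence
\begin{equation}\label{eq:lip}
 D_1(f_\zeta,f_{\zeta'})\le\sqrt{2d}\;[\zeta,\zeta'] .
\end{equation}
For two forms $x,y$, not both zero, put
\[ \Phi(\zeta)=(x(\zeta),y(\zeta))~,\qquad R=\norm\Phi~,\qquad F=|x|^2-|y|^2 . \]
We regard $R$ and $F$ as functions on $\Sph$. Since $n\ge2$, absolute constants can be absorbed into powers of $n$.

We shall join two points where $\Phi$ has different directions by a path along which $R$ is not much smaller than $2^{-n/2}$. The principle that connectivity of the measurements controls stability appears in \cite{GR19}. The exact rate comes from the following lemma. Its proof is the classical symmetrization argument of \cite{Tal76}, used in time-frequency analysis in \cite{NT22}.

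\begin{lemma}\label{lem:iso}
Let $\Omega$ be a simply connected domain that is bounded in a stereographic coordinate $z$ and has $\sigma(\Omega)\le\frac12$. Let $\nu$ be its harmonic measure at a point $a\in\Omega$. Then
\[ \log R(a)\le\int_{\partial\Omega}\log R\,d\nu+\frac d2\log2 . \]
\end{lemma}

{\bf Proof of Lemma \ref{lem:iso}}

We have $\log R=\log\norm{\Phi(1,z)}-\frac d2\log(1+|z|^2)$. The first term is subharmonic, and $\Delta\frac12\log(1+|z|^2)=2\pi\sigma$. Let $\gamma$ be Green's function of $\Omega$, with singularity $-\log|z-a|$. The Riesz formula gives
\[ \log R(a)\le\int\log R\,d\nu+d\int_\Omega\gamma\,d\sigma . \]
Put $\mu(s)=\sigma(\{\gamma>s\})$. Let $L(s)$ be the length of the analytic Jordan curve $\{\gamma=s\}$ on the sphere of radius one. The isoperimetric inequality, the Cauchy--Schwarz inequality and the coarea formula give
\[ 16\pi^2\mu(1-\mu)\le L^2\le\int_{\gamma=s}|\nabla\gamma|\int_{\gamma=s}|\nabla\gamma|^{-1}=2\pi\cdot(-4\pi\mu') . \]
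So $-\mu'\ge2\mu(1-\mu)$. As $\mu(0)\le\frac12$, it follows that $\mu(s)\le(1+e^{2s})^{-1}$. Therefore $\int\gamma\,d\sigma=\int_0^\infty\mu(s)\,ds\le\frac12\log2$. $\Box$

\begin{proposition}\label{prop:ball}
Let $x\perp y$ and $\norm x=1\ge\norm y$. There is a ball of radius $n^{-C}$ in $\Sph$ on which
\[ R\ge n^{-C}2^{-n/2}\qquad\mbox{and}\qquad|F|\ge n^{-C}R^2 . \]
\end{proposition}

{\bf Proof of Proposition \ref{prop:ball}}

The map $f\mapsto(\ip xf,\ip yf)$ is a contraction. Hence $R\le1$. By (\ref{eq:lip}), the functions $R$, $F/2$ and $|\det(\Phi(\cdot),\Phi(b))|$, for fixed $b$, are $\sqrt{2d}$-Lipschitz.

If $\norm y\le\frac12$, then $\int F\,d\sigma\ge\frac3{4n}$. So $R^2\ge F\ge\frac1{2n}$ on a ball of radius $n^{-C}$, and we are done. Assume from now on that $\norm y>\frac12$.

{\em Step 1: two base points.} By orthogonality,
\[ \iint|\det(\Phi(a),\Phi(b))|^2\,d\sigma(a)\,d\sigma(b)=\frac{2\norm y^2}{n^2}\ge\frac1{2n^2}. \]
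Take a maximizing pair, and put $t_0=n^{-2}/100$. The balls of radius $2t_0$ about the at most $2d$ zeros of $xy$ have too little area to cover a ball of radius $n^{-3/2}/30$. Moving each point by at most $n^{-3/2}/30$, we obtain points $a,b$ at distance at least $2t_0$ from these zeros, with $|\det(\Phi(a),\Phi(b))|\ge\frac1{2n}$.

Since $R\le1$, it follows that $R(a),R(b)\ge\frac1{2n}$, and that the classes of $\Phi(a)$ and $\Phi(b)$ in $\C P^1$ are at distance at least $\frac1{2n}$. Also $R\ge\frac1{4n}$ on $B(a,t_0)\cup B(b,t_0)$.

{\em Step 2: connectivity.} Let $Z$ be the union of the closed balls of radius $t$ about the zeros of $xy$, where $t<t_0$ is chosen below. Put
\[ \lambda=\frac{2^{-n/2}}{9n^2}~,\qquad U=\{R>\lambda\}\setminus Z . \]
The open set $U$ contains $B(a,t_0)$ and $B(b,t_0)$. We claim that $a$ and $b$ lie in one component of $U$.

Suppose they do not. When a closed subset of the sphere separates two points, so does one of its components \cite[Chapter V]{New51}. Hence a continuum in $\Sph\setminus U$ separates $a$ from $b$. The components of its complement that contain $a$ and $b$ are disjoint and simply connected. By symmetry we may assume that the one containing $a$, called $\Omega$, has area at most $\frac12$. It contains $B(a,t_0)$ and misses $B(b,t_0)$.

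Use a stereographic coordinate with $b=\infty$. Then $\Omega$ is bounded, and $[z,z']\le|z-z'|\le t_0^{-2}[z,z']$ on $\overline\Omega$. Beurling's estimate \cite[Chapter III]{GM05} states that, in a simply connected plane domain, a closed set $E\subset\partial\Omega$ has harmonic measure
\[ \nu(E)\le C\left(\frac{{\rm diam}\,E}{{\rm dist}(a,\partial\Omega)}\right)^{1/2}. \]
Thus $\nu(Z\cap\partial\Omega)\le Cd\,(t/t_0^3)^{1/2}$. Fix $t=n^{-C}$ so small that this is at most $1/n$. We have $R\le1$ everywhere and $R\le\lambda$ on $\partial\Omega\setminus Z$. Lemma \ref{lem:iso} now gives
\[ \log R(a)\le\Big(1-\frac1n\Big)\log\lambda+\frac d2\log2=-\Big(1-\frac1n\Big)\log(9n^2)\le-\log(3n). \]
This contradicts $R(a)\ge\frac1{2n}$ and proves the claim.

{\em Step 3: a point where $\Phi$ turns.} Put $\tau=t/(100d)$. Each of $|x|$ and $|y|$ is a constant times the product of the chordal distances to its $d$ zeros. So if $\zeta\in U$, then $R$ stays within a factor $2$ of $R(\zeta)$ on $B(\zeta,5\tau)$.

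Cover $\Sph$ by $O(\tau^{-2})$ open balls of radius $\tau$. Those that meet the component of $U$ containing $a$ and $b$ have connected union. Hence $a$ and $b$ are joined by a path of length $O(1/\tau)$ that stays within $2\tau$ of $U$. Its image under the map $\Sph\to\C P^1$ induced by $\Phi$ has length at least $\frac1{2n}$. At some point of the path this map therefore stretches lengths by a factor at least $c\tau/n$.

Rotate that point to $z=0$, and let $R_0\ge\lambda/2$ be the value of $R$ there. Write $x,y$ for the polynomials $x(1,z),y(1,z)$, and put $W=xy'-x'y$. The stretching factor at $0$ equals $|W(0)|/R_0^2$, so
\begin{equation}\label{eq:W}
 |W(0)|\ge c\,\tau R_0^2/n .
\end{equation}

{\em Step 4: turning forces $F$ to be large.} On the disc $|z|\le\tau$, the function $R$ stays within a factor $4$ of $R_0$, and $(1+|z|^2)^d\le2$. The function $F_0=|x(1,z)|^2-|y(1,z)|^2$ is a real polynomial of degree at most $2d$. Let $M$ be the maximum of $|F_0|$ on this disc. Markov's inequality for the disc \cite{Kel28} gives $|\nabla F_0|\le4d^2M/\tau$ there. A direct calculation shows that
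\[ W\cdot(\bar y,\bar x)=F_0\cdot(x',y')-\frac{\partial F_0}{\partial z}\cdot(x,y). \]
By Cauchy's estimate, $\norm{(x',y')(0)}\le CR_0/\tau$. Taking norms at $z=0$ yields $|W(0)|\le Cd^2M/\tau$. Together with (\ref{eq:W}) this gives $M\ge n^{-C}R_0^2$. By the gradient bound, $|F_0|\ge M/2$ on a subdisc of radius $\tau/(16d^2)$. Since $F=F_0/(1+|z|^2)^d$, that subdisc contains the required ball. $\Box$
\medskip

{\bf Proof of Theorem \ref{th2}}

Choose $m\le n^C$ nodes that meet every ball of the radius given by Proposition \ref{prop:ball}. Let $\fc$ be the corresponding family of coherent states. Both of its upper Lipschitz constants are at most $\sqrt m$.

Let $x_0,y_0\in H$ with $D_1=D_1(x_0,y_0)>0$, and adjust the phase so that $\ip{x_0}{y_0}\ge0$. Write
\[ x_0=rp+sq~,\qquad y_0=rp-sq~,\qquad\norm p=\norm q=1~,\quad r\ge s>0 . \]
Then $\ip pq$ is real, $D_1=2s$, and $D_2=D_2(x_0,y_0)=4rs$. Pointwise on $\Sph$,
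\begin{equation}\label{eq:reduce}
 \big||x_0|^2-|y_0|^2\big|=D_2\,|\re(p\bar q)|~,\qquad\big||x_0|-|y_0|\big|\ge D_1\,\frac{|\re(p\bar q)|}{|p|+|q|}.
\end{equation}
The vectors $p\pm q$ are orthogonal, and the larger of their norms lies in $[\sqrt2,2]$. Divide both by that norm and apply Proposition \ref{prop:ball}. For this pair, $|F|$ is comparable to $|\re(p\bar q)|$ and $R$ is comparable to $|p|+|q|$. Hence at some node
\begin{equation}\label{eq:node}
 \big||x_0|^2-|y_0|^2\big|\ge n^{-C}2^{-n}D_2~,\qquad\big||x_0|-|y_0|\big|\ge n^{-C}2^{-n/2}D_1 .
\end{equation}
This proves the bounds on $\kappa_1$ and $\kappa_2$.

Suppose next that a family $\fc'$ with $\norm{f_k'-f_k}\le\epsilon$ fails to distinguish some $x_0,y_0$ with $D_1(x_0,y_0)>0$. Diagonalizing $x_0x_0^*-y_0y_0^*$ gives $x\perp y$, with $\norm x=1\ge\norm y$, that $\fc'$ also fails to distinguish. Then $\big||x|-|y|\big|\le2\epsilon$ at every node, while $D_1(x,y)\ge1$. The bound on $\rho$ follows from (\ref{eq:node}).

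For the last claim we combine a Remez inequality with a bound on Vapnik--Chervonenkis dimension, as is done in \cite{DGLT26}. Fix $0<\delta<1$. For $x,y$ as in Proposition \ref{prop:ball} we have $\max|F|\ge n^{-C}2^{-n}$. On each great circle $F$ is a trigonometric polynomial of degree at most $d$. By (\ref{eq:remez}), every great circle through a maximum point of $|F|$ meets the set
\[ E_{x,y}=\{|F|>\tfrac12e^{-\delta n}n^{-C}2^{-n}\} \]
in length at least $c\delta$. Integration in polar coordinates gives $\sigma(E_{x,y})\ge c\delta^2$.

For a fixed point of $\Sph$, membership in $E_{x,y}$ is a quartic inequality in the $4n$ real coordinates of $(x,y)$. By Warren's bound on sign patterns \cite{War68}, these sets form a class of VC dimension $O(n)$. The $\epsilon$-net theorem \cite{HW87} then supplies $C_\delta n$ nodes that meet all of them. By (\ref{eq:reduce}), the resulting frame has $\kappa_2\le C_\delta n^Ce^{\delta n}2^n$. It remains to choose $\delta$ with $2e^\delta<2+\epsilon$. $\Box$

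\section{Real Polynomial Frames}\label{sec5}

Let $\F=\R$. The harmonic frame is obtained from the inner product $\ip xy=\oint(xy)(\cos\theta,\sin\theta)$. By rotation invariance, $K=\sqrt n$ on the unit circle. The frame consists of the unit vectors
\[ n^{-1/2}f_{\zeta_k}~,\qquad\zeta_k=\left(\cos\tfrac{\pi k}m,\sin\tfrac{\pi k}m\right),\quad1\le k\le m . \]
Any form $x$ of degree $N$ satisfies $|x(\cos\theta,\sin\theta)|=|P(e^{2i\theta})|$ for a polynomial $P$ of degree at most $N$. We write $\norm x_\infty$ for the maximum of this function.

Recall from \cite{BCE06} that a real family fails to be phase retrievable exactly when there are unit vectors $p,q$ such that each of its members is orthogonal to $p$ or to $q$.

Root reflection is now replaced by the classical Bernstein--Szeg\H{o} construction.

\begin{lemma}\label{lem:szego}
Let $s>0$, and let $g$ be a real form of degree $d$ with $g(0,1)\ne0$. There is a real form $q$ of degree $d$ such that $|q|\le|g|$ wherever $|v|\le s|u|$, and
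\[ |q(0,1)|\ge\frac12\exp\oint\log|g(2/s,2\cos\theta)| . \]
\end{lemma}

{\bf Proof of Lemma \ref{lem:szego}}

The real polynomial $Q(w)=w^dg(1,s(w+w^{-1})/2)$ has degree $2d$, and its first and last coefficients are equal. Replace each factor $w-w_j$ of $Q$ having $|w_j|<1$ with $1-\bar w_jw$. The result $h(w)=\sum_{j=0}^{2d}h_jw^j$ is real, and $|h|=|Q|$ on the unit circle. By Jensen's formula, $\log|h_0|=\oint\log|Q(e^{i\theta})|$. The replacement preserves the product of the first and last coefficients, so $h_0h_{2d}>0$.

Define $q(1,t)=\sum_jh_jT_{|j-d|}(t/s)$. Then $q(1,s\cos\theta)=\re(e^{-id\theta}h(e^{i\theta}))$, which gives the first claim. The second follows from
\[ |q(0,1)|=2^{d-1}s^{-d}|h_0+h_{2d}|\ge\tfrac12(2/s)^d|h_0| . \qquad\Box \]

{\bf Proof of Theorem \ref{th3}(i)}

Use the coordinates of Lemma \ref{lem:coord}, and for $s>0$ put
\[ I(s)=\oint\log K(2/s,2\cos\theta)~,\qquad J(s)=\oint\log K(-2\cos\theta,2s). \]
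The two arguments of $K$ have determinant $4+4\cos^2\theta$. Therefore (\ref{eq:det}) gives
\[ I(s)+J(s)\ge d\oint\log(4+4\cos^2\theta)=2d\log(1+\sqrt2). \]
The continuous function $I-J$ tends to $+\infty$ as $s\to0$ and to $-\infty$ as $s\to\infty$. So we can fix $s$ with $I(s)=J(s)\ge d\log(1+\sqrt2)$.

Lemmas \ref{lem:avg} and \ref{lem:szego} give a form $q$ with $|q|\le K$ wherever $|v|\le s|u|$, and
\[ \norm q\ge|q(0,1)|\ge\frac{(1+\sqrt2)^d}{4\sqrt n}. \]
Interchange $u$ and $v$ and replace $s$ by $1/s$. Using $J$ in place of $I$, we get a form $p$ with the same lower bound on its norm and with $|p|\le K$ wherever $|v|\ge s|u|$. Lemma \ref{lem:pair} gives the upper bound on $\rho$, since $4(1+\sqrt2)<10$.

Now consider the harmonic frame with $m\ge8n$. Put $\epsilon=2d/m\le\frac14$ and
\[ \Lambda=\sec\tfrac{\pi(1+\epsilon)}4+\tan\tfrac{\pi(1+\epsilon)}4\le(1+\sqrt2)e^{C\epsilon}. \]
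Let $p,q$ be unit vectors, so that $\norm p_\infty,\norm q_\infty\ge1$. By (\ref{eq:remez}), each of the sets $\{|p|\le\frac12\Lambda^{-d}\}$ and $\{|q|\le\frac12\Lambda^{-d}\}$ has normalized length less than $(1-\epsilon)/2$ in $\R/\pi\mathbb Z$. The complement of their union has normalized length greater than $\epsilon$. It has at most $4d$ boundary points, hence at most $2d$ components. One component has normalized length greater than $1/m$ and so contains a node. The frame vector at that node is at distance at least $\Lambda^{-d}/(2\sqrt n)$ from both $p^\perp$ and $q^\perp$. This gives the lower bound on $\rho$. $\Box$

\section{Critical case $m=2n-1$}\label{sec6}

At the critical cardinality the obstruction can be read from the nodes alone. Lagrange interpolation will supply a discrete substitute for (\ref{eq:det}). Write
\[ \ell_j(\zeta)=\det(\zeta,\zeta_j)~,\qquad p_S=\prod_{j\in S}\ell_j~,\qquad P=\prod_{j=1}^m\ell_j~,\qquad P_j=P/\ell_j . \]

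{\bf Proof of Theorem \ref{th3}(ii)}

Here $m=2d+1$. If two nodes are proportional, then $\rho=\omega=0$. So assume they are pairwise independent.

{\em Step 1: eliminating the weights and the inner product.} Scale the nodes so that $K(\zeta_j)=1$. Let $S$ be a set of $d$ indices, and let $i,k\notin S$. The unit vector $p_S/\norm{p_S}$ is orthogonal to $f_j$ for $j\in S$. Its inner product with $f_i/\norm{f_i}$ has modulus at most
\[ \epsilon(S,i,k)=|p_S(\zeta_i)|\,/\,|p_S(\zeta_k)| . \]
The $d$ vectors outside $S\cup\{i\}$ do not span $H$. Hence $\epsilon(S,i,k)$ bounds both $\rho$ and $\omega/\max_j\norm{f_j}$.

Fix $i\ne k$. Consider the $2d-1$ numbers $h_j=\log|\ell_j(\zeta_k)/\ell_j(\zeta_i)|$, $j\ne i,k$, and let $h_*$ be their median. Let $S$ index the $d$ largest of them and $S'$ the $d$ smallest. Then
\begin{equation}\label{eq:median}
 \epsilon(S,i,k)\,\epsilon(S',k,i)=e^{-M_{ik}}~,\qquad M_{ik}:=\sum_{j\ne i,k}|h_j-h_*| .
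\end{equation}
The number $M_{ik}$ is unchanged when the nodes are rescaled or the coordinates are changed linearly. It suffices to find a pair with
\begin{equation}\label{eq:goal}
 M_{ik}\ge\frac{4G}\pi(m-1)-4\log(Cm),
\end{equation}
for then one of the factors in (\ref{eq:median}) is at most $Cn^2e^{-4Gn/\pi}$.

{\em Step 2: choice of the pair.} Put
\[ D_{ik}=\frac{|\det(\zeta_i,\zeta_k)|^{m-2}}{|P_i(\zeta_i)P_k(\zeta_k)|}. \]
Rescaling a node or changing coordinates multiplies all the $D_{ik}$ by one common factor. Number the nodes so that $D_{12}$ is the largest. We may then normalize so that $\zeta_1=(1,0)$, $\zeta_2=(0,1)$ and $\zeta_j=(1,t_j)$ for $j\ge3$, with the median of the $|t_j|$ equal to $1$. Thus
\[ D_{12}=\prod_{j\ge3}|t_j|^{-1}~,\qquad M_{12}=\sum_{j\ge3}\big|\log|t_j|\big| . \]
Lagrange interpolation in each of the variables $\zeta,\zeta'$ gives
\[ \det(\zeta,\zeta')^{m-1}=\sum_{i,k}\det(\zeta_i,\zeta_k)^{m-1}\frac{P_i(\zeta)P_k(\zeta')}{P_i(\zeta_i)P_k(\zeta_k)} . \]
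Since $D_{ik}\le D_{12}$ and $|\det(\zeta_i,\zeta_k)|\le\norm{\zeta_i}\norm{\zeta_k}$, it follows that, away from the zeros of $P$,
\begin{equation}\label{eq:discrete}
 |\det(\zeta,\zeta')|^{m-1}\le D_{12}\,|P(\zeta)P(\zeta')|\,\Sigma(\zeta)\Sigma(\zeta')~,\qquad\Sigma(\zeta):=\sum_{j=1}^m\frac{\norm{\zeta_j}}{|\ell_j(\zeta)|}.
\end{equation}

{\em Step 3: averaging.} Let $\psi$ be uniform in $(0,\pi)$. Given $\psi$, let $t\in\R$ have the Poisson density
\[ \frac1\pi\,\frac{\sin\psi}{t^2-2t\cos\psi+1}\le\frac2{\sin\psi}\cdot\frac1{\pi(1+t^2)} . \]
This is harmonic measure for the upper half-plane at $e^{i\psi}$. By conformal invariance, $t$ and $-1/t$ have the same unconditional law. Poisson's formula gives $\E(\log|t-w|\mid\psi)=\log|e^{i\psi}-w|$ whenever ${\rm Im}\,w\le0$. Hence $\E\log|t-w|=\log^+|w|$ for real $w$. Consequently
\[ \E\log|P(1,t)|=\sum_{j\ge3}\log^+|t_j|~,\qquad\E\log\Big|t+\frac1t\Big|=\frac2\pi\int_0^\pi\log|e^{i\psi}+i|\,d\psi=\frac{4G}\pi . \]

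Each term of $\Sigma(1,t)$ is at most the reciprocal of the sine of the angle between $(1,t)$ and $\zeta_j$. Under the standard Cauchy law, the line through $(1,t)$ is uniformly distributed. The density bound above therefore gives $\E(\Sigma(1,t)^{1/2}\mid\psi)\le Cm/\sin\psi$. By Jensen's inequality and the integrability of $\log\sin\psi$, we get $\E\log\Sigma(1,t)\le2\log(Cm)$.

Insert $\zeta=(1,t)$ and $\zeta'=(1,-1/t)$ into (\ref{eq:discrete}), and take the expectation of the logarithm:
\[ \frac{4G}\pi(m-1)\le\sum_{j\ge3}\big(2\log^+|t_j|-\log|t_j|\big)+4\log(Cm)=M_{12}+4\log(Cm). \]
This is (\ref{eq:goal}).

{\em Step 4: the harmonic frame.} Boyd's inequality \cite{Boy92} states that polynomials $Q_1,Q_2$ whose product has degree at most $N$ satisfy
\[ \norm{Q_1}_\infty\norm{Q_2}_\infty\le e^{2GN/\pi}\norm{Q_1Q_2}_\infty \]
on the unit circle. It applies to binary forms through the substitution in section \ref{sec5}.

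For equally spaced nodes, $P_i(\cos\theta,\sin\theta)$ is a multiple of $\sin m\theta/\sin(\theta-\pi i/m)$. Hence $\norm{P_i}_\infty=|P_i(\zeta_i)|$. Let $S$ be any set of $n$ indices and let $i\in S$. Since $P_i=p_{S\setminus\{i\}}\,p_{S^c}$,
\[ \frac{\norm{p_{S\setminus\{i\}}}_\infty}{|p_{S\setminus\{i\}}(\zeta_i)|}\le\frac{\norm{p_{S\setminus\{i\}}}_\infty\norm{p_{S^c}}_\infty}{\norm{P_i}_\infty}\le e^{4Gd/\pi}. \]
Lagrange interpolation on $S$ shows that every unit vector $p$ satisfies
\[ 1\le\norm p_\infty\le n\,e^{4Gd/\pi}\max_{i\in S}|p(\zeta_i)|=n^{3/2}e^{4Gd/\pi}\max_{i\in S}|\ip p{f_i}| . \]
This is the lower bound for $\omega$. It also bounds $\rho$, because a family of $2n-1$ vectors that is not phase retrievable has $n$ members in one hyperplane. $\Box$

\begin{remark}
Our argument does not address the Balan--Wang conjecture for frames that are not polynomial. In the complex case, Theorem \ref{th1} applies to polynomial frames of exactly $4n-4$ vectors, but we have not determined the best base at that cardinality.
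\end{remark}

\end{document}
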